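# In the Worst Case, Testing Linear Separability Takes as Many Labels or Label Proportions as Learning, Even with All Features Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions, the features are visible and the labels are only available in aggregate. One aggregate, the mean operator, is known to be enough to fit a linear classifier. We ask whether much less is enough to find out *whether* a good linear classifier exists. For Gaussian features in dimension $d$, about $\sqrt d$ labels are known to suffice. We show that for worst-case features there is no saving, even when the whole unlabelled sample is given.

For large $d$ and every $\varepsilon\le 1/20$, telling a separable sample from one on which every linear classifier has error above $\varepsilon$ takes $\Theta(d/\varepsilon)$ labels, $\Theta(d\log(1/\varepsilon)/\log d)$ exact proportions of freely chosen bags, or $\Theta(d\log(1/\varepsilon))$ bits of additive statistics. Each of these budgets already suffices to learn a classifier. The lower bounds allow adaptivity, two-sided error and unlimited computation, and hold with an inverse polynomial margin.

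In the same worst-case setting, estimating the optimal error within a small $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ labels. If labelled examples are drawn at random, telling 100% from 51% accuracy takes $d^{1-o(1)}$ of them.

## 1 Introduction

Features are often cheap or public while labels are costly or confidential. Learning with Label Proportions (LLP) is one such setting: the learner sees every observation, but only the fraction of positive labels in certain groups, called bags. Building on [2], Patrini, Nock, Rivera and Caetano [1] showed that for a large family of losses, the labels enter the risk of a linear classifier through one vector, the *mean operator*. They also observed that very few proportions can bring a learner close to the *Oracle*, the linear classifier trained with every label.

This raises the question of how much label information is really needed. A classifier has $d$ parameters, so *producing* one should cost about $d$ numbers. But one first wants to know whether the Oracle is any good, for instance before buying labels, or when checking whether public features predict a confidential attribute. The answer is a single bit, so counting parameters gives no lower bound. The unlabelled sample is also available to design the queries. We determine the worst-case cost of this bit.

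**Related work.** The comparison between testing and learning goes back to Goldreich, Goldwasser and Ron [4]. For linear classifiers, earlier results fall in two groups.

In the first, the marginal is known and regular, and testing is much cheaper than learning. With Gaussian features, $O(\sqrt{d\log d})$ labels suffice at constant accuracy [5], and a number independent of $d$ suffices if arbitrary points may be queried [7]. Kong and Valiant [6] estimate the optimal error from $O(\sqrt d)$ examples in an isotropic Gaussian logistic model. They suggest that strong results for classification need strong assumptions.

In the second, the marginal is hidden from the tester. Then $\Omega(d)$ random examples [8] or $\tilde\Omega(d)$ queries [9] are necessary; see [10] for a recent account of both groups. For a finite sample accessed at random, Epstein and Silwal [11] give an $O(d/\varepsilon)$ tester that is optimal for one-sided error, and [8] proves a $d^{1-o(1)}$ lower bound for two-sided error. These lower bounds do not give the tester the features, so they do not apply to LLP. The same is true of the communication bounds of [12, 13], where the parties hold private sets of examples. With a known marginal and constant $\varepsilon$, the best earlier lower bounds we know of are the Gaussian ones, of order about $\sqrt d$.

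Several of our tools are borrowed. Reductions from communication to testing come from [14], sparse codes as hard properties from [15], and generalized discrepancy from Klauck, Razborov and Sherstov [17]. Encoding equations and local assignments by labelled points is standard in the hardness of learning halfspaces [16, 21]. Lemma 7 is in the spirit of the isolation lemma [22]. The upper bounds combine classical sampling [19, 11] and coin-weighing [20] arguments.

**Contributions.** Our main result, Theorem 2, gives the worst-case cost of testing with known features for three kinds of label access. It is tight in both $d$ and $\varepsilon$, and the lower bounds are the new part. In particular, the tester of [11] remains optimal with two-sided error, known features and adaptive queries. Theorem 9 gives the corresponding result for estimating the optimal error. Theorem 10 treats the gap between perfect and chance accuracy, for random examples. Section 2 states the results, Section 3 concludes, and the Supplementary Material contains the proofs.

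## 2 Testing with known features: theoretical results and algorithms

**Learning setting.** Let $[n]\doteq\{1,\dots,n\}$. Logarithms are in base 2, and implied constants are universal. A *sample* is a list $\mathcal S=(x_1,\dots,x_m)$ of points of $\mathbb R^d$. The algorithm knows $\mathcal S$, hence the marginal, but not the labelling $y\in\{-1,1\}^m$.

A linear classifier predicts $+1$ iff $\theta^\top x+\theta_0\ge0$. Let $\mathrm{opt}(y)$ be the smallest fraction of $\mathcal S$ that a linear classifier mislabels. An *$\varepsilon$-tester* accepts if $\mathrm{opt}(y)=0$ and rejects if $\mathrm{opt}(y)>\varepsilon$, each with probability at least $2/3$. It may adaptively ask one of three kinds of query.

- A *label* query returns a chosen $y_i$, at cost 1.
- A *proportion* query returns the exact fraction of positive labels in a chosen bag $J\subseteq[m]$, at cost 1. Bags may overlap.
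- An *additive* query chooses a finite abelian group $G$ and maps $\phi_i:\{-1,1\}\to G$. It returns $\sum_i\phi_i(y_i)$, at cost $\log|G|$.

Let $\mathrm{Lab}(d,\varepsilon)$, $\mathrm{Prop}(d,\varepsilon)$ and $\mathrm{Bit}(d,\varepsilon)$ be the least budgets with which every sample in $\mathbb R^d$ has an $\varepsilon$-tester of the respective kind.

**The mean operator and what can replace it.** Including an intercept, the mean operator is $\mu\doteq\frac1m\sum_iy_i(x_i,1)$. It answers our question exactly.

**Lemma 1 (Chow [3])** *If $\mathrm{opt}(y)=0$, no other labelling of $\mathcal S$ has the same mean operator. Hence $\mathcal S$ and $\mu$ determine whether $\mathrm{opt}(y)=0$.*

(Subsection S.1) The next Theorem shows that an additive statistic needs on the order of $d$ numbers of $\log(1/\varepsilon)$ bits each, even to answer approximately.

**Theorem 2** *There is a $d_0$ such that, for all $d\ge d_0$ and $0<\varepsilon\le1/20$,*

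$$\mathrm{Lab}=\Theta\Big(\frac d\varepsilon\Big),\qquad \mathrm{Prop}=\Theta\Big(\frac{d\log(1/\varepsilon)}{\log d}\Big),\qquad \mathrm{Bit}=\Theta\Big(d\log\frac1\varepsilon\Big).$$

*The lower bounds hold on samples of $O(d/\varepsilon)$ points. They hold even if the tester only has to accept labellings of margin at least $(\varepsilon/d)^{C}$, for a universal constant $C$.*

(Subsection S.7) Here the margin is $\max_{\theta\ne0}\min_i y_i\theta^\top x_i/(\|\theta\|_2\max_j\|x_j\|_2)$. The fixed partitions of [1] are a special case of proportion queries, so the lower bound covers them.

**Corollary 3** *Let $d$ and $\varepsilon$ be as in Theorem 2.*

*(i) On some sample, testing with bags of size at most $s$ needs $\Omega\big(d/(\varepsilon s)+d\log(1/\varepsilon)/\log d\big)$ proportions.*

*(ii) Let $F$ be a nonincreasing loss with $F(0)>0$ and $F(+\infty)=0$, such as the logistic, Matsushita or hinge loss. The three lower bounds apply to deciding whether the infimum of the unregularized $F$-risk is $0$ or exceeds $\varepsilon F(0)$.*

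**A matching algorithm.** The optimal testers simply learn.

---

**Algorithm 1** Sample and Decode

**Input** $\mathcal S$, $\varepsilon$, the kind of query

Step 1: draw $m'=\lceil20(d+2)/\varepsilon\rceil$ indices independently and uniformly, and let $I$ be their set

Step 2: query all labels in $I$; or query the proportion, or the parity, of positive labels in independent uniform subsets of $I$, until the budget is spent

Step 3: if no separable labelling of $I$ agrees with the answers, reject

**Return** accept, with the minimum-norm solution $(\theta,\theta_0)$ of $y'_i(\theta^\top x_i+\theta_0)\ge1$, $i\in I$, for such a labelling $y'$

---

**Lemma 4** *With the budgets of Theorem 2, Algorithm 1 is a non-adaptive $\varepsilon$-tester. If $\mathrm{opt}(y)=0$, it returns a classifier of error at most $\varepsilon$ with probability at least $0.9$.*

(Subsection S.2) We make no claim on the running time of Step 3 for aggregate queries.

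**A game on codewords.** The lower bounds rest on the following idea. The labels describe a point $z$ of an error-correcting code over the reals. Any classifier with few mistakes must reproduce $z$ to high precision, because the code repairs the coordinates on which it errs. Separability can therefore depend *robustly* on one delicate inequality $r^\top z\le k$. We make that inequality hard to decide by splitting $z$ between two parties.

Call a matrix $H$ with $n$ columns *$\kappa$-spread* if

$$\|v\|_1\le2\sum_{i\notin S}|v_i|\qquad\text{whenever }Hv=0\text{ and }|S|\le\kappa n.\tag{1}$$

In the *game* $(H,g,r,k)$, Alice holds $a\in[M]^n$ and Bob holds $b\in[M]^n$. Put $z_i\doteq a_ib_i$. They are promised that $Hz=g$, and must decide whether $r^\top z\le k$.

**Lemma 5** *There are constants $\kappa\in(0,1)$, $M_0$ and $n_0$ with the following property. For all $M\ge M_0$ and $n\ge n_0$, there is a game with $H$ $\kappa$-spread, $r\in\{0,\dots,R-1\}^n$ where $R\doteq7M^3$, and $k\in\{0,\dots,nRM^2\}$, for which every public-coin protocol with error at most $0.45$ exchanges $\Omega(n\log M)$ bits.*

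(Subsection S.3)

**From the game to a sample.** Fix a game from Lemma 5. Our first construction handles small $\varepsilon$. Each input symbol is revealed by a single *needle*, placed in one of $N$ *slots*.

**Lemma 6** *For every $N\ge1$, there is a sample of at most $16nMN$ points in dimension $8n+1$, depending only on the game and $N$, with the following property. Each promised input $(a,b)$, together with a slot in $[N]$ for each of its $2n$ symbols, defines a labelling $y$ such that:*

- *if $r^\top z\le k$, then $y$ is separable with margin $(nMN)^{-O(1)}$;*
- *otherwise, $\mathrm{opt}(y)>\kappa/(16MN)$.*

*The sample contains disjoint pairs of points indexed by (symbol, value, slot). The labelling $y$ is obtained from a fixed labelling by flipping, for each symbol, the pair indexed by its value and slot.*

(Subsection S.4) To reach $\varepsilon=1/20$, we use blocks on which a linear classifier can only act as a random choice from a prescribed list. Take patterns $y_\sigma\in\{-1,1\}^T$ indexed by a finite set $\Sigma$, a base $B\ge2|\Sigma|$ and an integer $U$. The *lottery block* consists of the points

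$$x_{\tau,u}\doteq\big(B^{u_\sigma}y_\sigma(\tau)\big)_{\sigma\in\Sigma},\qquad\tau\in[T],\ u\in[U]^\Sigma .$$

Labelling the block *by a pattern* $y\in\{-1,1\}^T$ means giving $x_{\tau,u}$ the label $y(\tau)$. Given $\theta\in\mathbb R^\Sigma$, say that $\sigma$ *wins* at $u$ if $\theta_\sigma\neq0$ and $\sigma$ is the unique maximizer of $|\theta_\sigma|B^{u_\sigma}$.

**Lemma 7** *Fix a classifier $(\theta,\theta_0)$.*

*(i) For all but a fraction $|\Sigma|(|\Sigma|+1)/U$ of the $u$, its vector of predictions on $(x_{\tau,u})_\tau$ is either constant or equal to $\mathrm{sign}(\theta_\sigma)y_\sigma$, where $\sigma$ wins at $u$.*

*(ii) If $|\theta_{\sigma'}|\ge|\theta_\sigma|/B$ for some $\sigma'\ne\sigma$, then $\sigma$ wins for at most a fraction $1/2+1/(2U)$ of the $u$.*

**Lemma 8** *Let $M=M_0$. There is a sample of $O(n)$ points in dimension $O(n)$, depending only on the game, on which each promised input defines a labelling $y$ such that:*

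- *if $r^\top z\le k$, then $y$ is separable with margin $n^{-O(1)}$;*
- *otherwise, $\mathrm{opt}(y)>1/20$.*

*Each label depends on $a$ alone or on $b$ alone.*

(Subsections S.5 and S.6)

**Estimating the Oracle's error.** In the worst case, measuring the optimal error costs as much as agnostic learning.

**Theorem 9** *For $d\ge d_0$ and $0<\varepsilon\le1/120$, estimating $\mathrm{opt}(y)$ within $\varepsilon$ with probability $2/3$ takes $\Theta(d/\varepsilon^2)$ adaptive label queries, in the worst case over known samples in $\mathbb R^d$.*

(Subsection S.8) For random examples, a nearly linear bound holds even for the widest gap.

**Theorem 10** *There is a universal $C$ such that, for $d\ge d_0$ and $0<\varepsilon\le1/4$, some known sample in $\mathbb R^d$ has the following property. Distinguishing $\mathrm{opt}(y)=0$ from $\mathrm{opt}(y)\ge1/2-\varepsilon$ with probability $2/3$ requires at least*

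$$d\cdot2^{-C\sqrt{\log d\,\log(1/\varepsilon)}}$$

*uniformly drawn labelled examples.*

(Subsection S.9) Unlike Theorem 2, this result does not cover adaptive queries and carries no margin guarantee.

## 3 Conclusion

The mean operator is enough to decide linear separability. On worst-case features, additive statistics need $\Omega(d\log(1/\varepsilon))$ bits even to decide it approximately. Likewise, neither chosen labels nor chosen bags make testing cheaper than learning by more than a constant factor. The savings known for Gaussian data therefore come from the regularity of the marginal, since knowing the marginal is not enough.

Two questions remain. We do not know whether the linear bound for adaptive queries extends to every constant $\varepsilon<1/2$. We also do not have a characterization of the marginals on which testing is cheap.

## References

[1] G. Patrini, R. Nock, P. Rivera, T. Caetano. (Almost) no label no cry. NIPS, 2014.

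[2] N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. JMLR, 2009.

[3] C. K. Chow. On the characterization of threshold functions. SWCT, 1961.

[4] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.

[5] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS, 2012.

[6] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[7] K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. SICOMP, 2010.

[8] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

[9] X. Chen, S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. SODA, 2022.

[10] X. Chen, R. Ferreira Pinto Jr., N. Harms, R. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062, 2026.

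[11] R. Epstein, S. Silwal. Property testing of LP-type problems. ICALP, 2020.

[12] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.

[13] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. COLT, 2021.

[14] E. Blais, J. Brody, K. Matulef. Property testing lower bounds via communication complexity. Computational Complexity, 2012.

[15] E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. SICOMP, 2005.

[16] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. SICOMP, 2009.

[17] A. Sherstov. The pattern matrix method. SICOMP, 2011.

[18] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.

[19] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

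[20] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[21] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.

[22] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[23] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

---

# Supplementary Material on Proofs

## S.1 Proof of Lemma 1

A separable labelling of a finite sample has an affine separator $h$ with $y_ih(x_i)>0$ for all $i$. If $y'$ has the same mean operator, then $\sum_i(y_i-y'_i)h(x_i)=0$. Every term is nonnegative, and is positive where $y_i\ne y_i'$. Hence $y'=y$. ∎

## S.2 Proof of Lemma 4

*Sampling.* Among $m'+1$ independent draws, call one *essential* if the other $m'$ are separable and their minimum-norm solution mislabels it. At most $d+2$ draws are essential:

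- If all the draws together are separable, their solution is already determined by at most $d+1$ constraints, by the optimality conditions and Carathéodory's theorem. No other draw is essential.
- Otherwise, Helly's theorem gives at most $d+2$ constraints that are jointly infeasible. No other draw is essential.

By exchangeability, the last draw is essential with probability at most $(d+2)/(m'+1)$. Therefore

$$\mathbb P[\,y_I\text{ is separable and its solution has error}>\varepsilon\,]\le\frac{d+2}{\varepsilon(m'+1)}\le\frac1{20}.\tag{2}$$

*Decoding.* By Sauer's lemma, the set $\mathcal F$ of separable labellings of $I$ has size at most $(em'/(d+1))^{d+1}=(1/\varepsilon)^{O(d)}$.

A labelling $y'\neq y_I$ matches a random parity with probability $1/2$. So $\lceil\log|\mathcal F|\rceil+5$ parities eliminate all of $\mathcal F\setminus\{y_I\}$ with probability at least $19/20$.

A labelling at Hamming distance $j\ge1$ from $y_I$ matches the proportion of a random bag with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le\min(1/2,j^{-1/2})$. Split according to whether $j>\sqrt d$. The probability that some member of $\mathcal F\setminus\{y_I\}$ matches $q$ bags is at most

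$$|\mathcal F|\,d^{-q/4}+(m'+1)^{\sqrt d}\,2^{-q}.$$

This is below $1/20$ for some $q=O(d\log(1/\varepsilon)/\log d)$.

Separable labellings are always accepted. Except with probability $1/10$, an accepting run has $y'=y_I$ and, by (2), returns a classifier of error at most $\varepsilon$. No such classifier exists if $\mathrm{opt}(y)>\varepsilon$. ∎

## S.3 Proof of Lemma 5

*The code.* We use two standard facts on unbalanced expanders [18].

1. There are constants $\Delta$ and $\kappa\in(0,1)$ such that, for all large $n$, some bipartite graph with $n$ left vertices of degree $\Delta$ and $n'=\lfloor n/100\rfloor$ right vertices has this property: every set $S$ of at most $2\kappa n$ left vertices has at least $0.9\Delta|S|$ neighbours.
2. The $n'\times n$ adjacency matrix $H$ of such a graph has the $\ell_1$ null space property: $\sum_{i\in S}|v_i|\le\|v\|_1/2$ whenever $Hv=0$ and $|S|\le\kappa n$.

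The second fact is (1). Let $\Delta_j$ be the weight of row $j$, so that $\sum_j\Delta_j=\Delta n$. By the AM-GM inequality, the number of possible values of $Hz$ is at most

$$\prod_j(1+M^2\Delta_j)\le(1+200\Delta M^2)^{n'}\le M^{3n/100}$$

for $M\ge M_0\doteq200\Delta+1$. Hence some $g$ satisfies

$$\rho\doteq\mathbb P[Hz=g]\ge M^{-3n/100}\tag{3}$$

for independent uniform $a,b\in[M]^n$.

*A function without low frequencies.* Let $\psi(x)\doteq\cos(3x)(\sin x/x)^2$, with $\psi(0)=1$. Then $\psi(x)=\mathbb E\cos(\omega x)$, where $\omega$ is $3$ plus the sum of two independent uniform variables on $[-1,1]$. In particular $\omega\in[1,5]$.

The function $(\sin x/x)^2$ has integral $\pi$ and total variation at most $2+4\sum_{j\ge1}(\pi j)^{-2}=8/3$. So $\psi$ has total variation at most $3\pi+8/3<13$.

*The choice of $r$.* Put $Q\doteq2M^2$ and

$$\Psi_{r,\omega}(a,b)\doteq\mathbf 1[Hz=g]\exp(\mathrm i\,\omega\,r^\top z/Q).$$

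For any sets $\mathcal A,\mathcal B\subseteq[M]^n$, two applications of Cauchy-Schwarz give

$$\big|\mathbb E[\mathbf 1_{\mathcal A}(a)\mathbf 1_{\mathcal B}(b)\Psi(a,b)]\big|^4\le\|\Psi\|^4\doteq\mathbb E\big[\Psi(a,b)\overline{\Psi(a',b)}\;\overline{\Psi(a,b')}\Psi(a',b')\big],\tag{4}$$

where $a,a',b,b'$ are independent and uniform.

Draw $r$ uniformly from $\{0,\dots,R-1\}^n$. Average over $r$ first, then take absolute values and drop the indicators:

$$\mathbb E_r\|\Psi_{r,\omega}\|^4\le\mathbb E\prod_{i=1}^n\big|\mathbb E_{r_i}e^{\mathrm i\varphi_ir_i}\big|,\qquad\varphi_i\doteq\frac{\omega(a_i-a_i')(b_i-b_i')}Q.$$

For fixed $\omega$, the $\varphi_i$ are independent, and each vanishes with probability at most $2/M$. If $\varphi_i\ne0$, then $1/Q\le|\varphi_i|\le5/2<\pi$, and summing the geometric series gives

$$\big|\mathbb E_{r_i}e^{\mathrm i\varphi_ir_i}\big|\le\frac\pi{R|\varphi_i|}\le\frac{2\pi M^2}{7M^3}\le\frac1M.$$

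Thus $\mathbb E_r\|\Psi_{r,\omega}\|^4\le(3/M)^n\le M^{-n/2}$ for every $\omega\in[1,5]$. By Jensen's inequality, we can fix an $r$ with $\mathbb E_\omega\|\Psi_{r,\omega}\|\le M^{-n/8}$. Write $f\doteq r^\top z$.

The acceptance probability $P(a,b)$ of a $c$-bit public-coin protocol is an average of sums of at most $2^c$ indicators of rectangles. By (4), for every real $x$,

$$\Big|\mathbb E\Big[\mathbf 1[Hz=g]\,P(a,b)\,\psi\Big(\frac{x-f}Q\Big)\Big]\Big|\le2^cM^{-n/8}.\tag{5}$$

*The choice of $k$.* Let $K\doteq nRM^2$, so that $f$ is an integer in $[0,K)$. Suppose that for every $k\in\{0,\dots,K-1\}$ the game has a $c$-bit protocol with error at most $1/30$. Let $P_k$ be its acceptance probability. Telescoping gives

$$\sum_{k=0}^{K-1}\mathbf 1[f\le k]\Big(\psi\big(\tfrac{k-f}Q\big)-\psi\big(\tfrac{k+1-f}Q\big)\Big)+\psi\big(\tfrac{K-f}Q\big)=1.$$

On promised inputs, replacing each $\mathbf 1[f\le k]$ by $P_k$ changes the left side by at most $13/30<1/2$. Multiply by $\mathbf 1[Hz=g]$, take expectations, and apply (5) to each of the $2K+1$ terms. This gives

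$$\rho/2\le(2K+1)\,2^cM^{-n/8}.$$

By (3) and $K=7nM^5$, we get $c\ge(n\log M)/20$ once $n\ge n_0$. So some $k$ requires $\Omega(n\log M)$ bits at error $1/30$. A constant number of repetitions reduces error $0.45$ to $1/30$, which proves the Lemma. ∎

## S.4 Proof of Lemma 6

We describe a space $W$ of weight vectors and a list of linear forms on it. An orthonormal basis of $W$ turns each form into a point.

*Weights.* An element of $W$ consists of:

- a scalar $t$ and a vector $\zeta\in\mathbb R^n$ with $H\zeta=tg$;
- for each $i\in[n]$, a scalar $w_i$ and the coefficients of two polynomials $p_i,p_i'$ of degree at most 2.

So $\dim W\le8n+1$.

*Points.* Identify the integers $c\in[MN]$ with the pairs (value, slot) in $[M]\times[N]$, and write $\nu(c)$ for the value. Let $\eta\doteq1/(16nM^2R)$. *Gadget $i$* contains the two forms

$$t,\qquad(k+\tfrac12)t-r^\top\zeta,\tag{6}$$

and, for each $c\in[MN]$, the six forms

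$$\eta t-p_i(c),\qquad\eta t-p_i'(c),\tag{7}$$

$$\eta t+Mp_i(c)\pm\big(w_i-\nu(c)t\big),\qquad\eta t+M^2p_i'(c)\pm\big(\zeta_i-\nu(c)w_i\big).\tag{8}$$

It also contains the negative of each form, which always receives the opposite label. There are $2n(6MN+2)\le16nMN$ points in all.

*Labels.* Let $c_i$ encode $a_i$ and its slot, and let $c_i'$ encode $b_i$ and its slot. The forms (6) and (8) are labelled $+1$. The first form of (7) is labelled $+1$ iff $c=c_i$, and the second iff $c=c_i'$. The forms (7), each with its negative, are the pairs in the statement.

*The case $r^\top z\le k$.* Take

$$t=1,\quad\zeta=z,\quad w_i=a_i,\quad p_i(c)=(c-c_i)^2,\quad p_i'(c)=(c-c_i')^2.$$

At $c=c_i$, the three forms involving $p_i$ equal $\eta$. At any other $c$, we have $p_i(c)\ge1$ and $|a_i-\nu(c)|\le M$, so they have the prescribed sign and absolute value at least $\eta$. The same holds for $p_i'$, since $|z_i-\nu(c)a_i|\le M^2$. The forms (6) are at least $1/2$. All norms are polynomial in $nMN$, which gives the margin.

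*The case $r^\top z\ge k+1$.* Suppose that some classifier errs in at most $\kappa n$ gadgets. If it is right on both $(x,y)$ and $(-x,-y)$, then $y\,\theta^\top x>0$, whatever its intercept. So in each error-free gadget, every form has strictly the sign of its label.

At least one gadget is error-free. By (6), $t>0$. Rescale so that $t=1$; then $r^\top\zeta<k+1/2$.

In an error-free gadget, (7) gives $p_i(c_i)<\eta$ and $p_i'(c_i')<\eta$. Then (8) gives

$$|w_i-a_i|<(M+1)\eta,\qquad|\zeta_i-b_iw_i|<(M^2+1)\eta.$$

Hence $|\zeta_i-z_i|<4M^2\eta$. Since $H(\zeta-z)=0$, property (1) yields $\|\zeta-z\|_1\le8nM^2\eta$. Thus $|r^\top(\zeta-z)|\le1/2$ and $r^\top z<k+1$, a contradiction.

Every classifier therefore makes more than $\kappa n$ mistakes. ∎

## S.5 Proof of Lemma 7

(i) Consider the nonzero numbers among $|\theta_0|$ and the $|\theta_\sigma|B^{u_\sigma}$. Call two of them *tied* if their ratio lies in $(1/B,B)$. Each pair involves at least one random exponent, and once the other exponents are fixed, at most two of its values produce a tie. So a tie occurs with probability at most $|\Sigma|(|\Sigma|+1)/U$.

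Without ties, the largest number exceeds the sum of the others, because $B\ge2|\Sigma|$. Its term then determines the prediction for every $\tau$. If that term is the intercept, or if all terms vanish, the prediction is constant.

(ii) If $\sigma$ wins, then $|\theta_\sigma|B^{u_\sigma}>|\theta_\sigma|B^{u_{\sigma'}-1}$, so $u_\sigma\ge u_{\sigma'}$. This has probability $1/2+1/(2U)$. ∎

## S.6 Proof of Lemma 8

*Local views.* There are a constant $D$ and sets $I_1,\dots,I_n\subseteq[n]$ of size $D$ such that any $\lceil n/100\rceil$ of them leave at most $\kappa n$ indices uncovered. Indeed, independent random sets fail with probability at most $4^n(1-\kappa)^{Dn/100}$, which is below 1 for large $D$.

For each $j$, let $\Sigma_j\doteq[M]^{I_j}\times[M]^{I_j}$. Its size $A\doteq M^{2D}$ is a constant. Assign to the elements $a'\in[M]^{I_j}$ distinct nonconstant rows $\chi_{a'}$ of a fixed Sylvester-Hadamard matrix of constant order. For $\sigma=(a',b')$, let $y_\sigma$ be the concatenation of $\chi_{a'}$ and $\chi_{b'}$. These patterns are balanced, and two distinct ones have normalized inner product $0$ or $1/2$.

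*Points.* For each $j\in[n]$ and each *copy* $e\in\{1,2\}$, take a lottery block with these patterns and its own weights $\theta^{e,j}\in\mathbb R^{\Sigma_j}$. Use the base $B\doteq16nAM^2R$, and a constant $U$ with $(A(A+1)+1/2)/U\le0.02$.

Introduce further weights $t_1,t_2\in\mathbb R$ and $\zeta\in\mathbb R^n$. Let $W$ be the subspace defined by

$$\sum_\sigma\theta^{e,j}_\sigma=t_e\quad(\text{all }e,j),\qquad\sum_{\sigma=(a',b')}\theta^{1,j}_\sigma a_i'b_i'=\zeta_i\quad(\text{all }j,\ i\in I_j),$$

$$H\zeta=t_1g,\qquad t_2=(k+\tfrac12)t_1-r^\top\zeta.$$

The sample consists of the points of the $2n$ blocks, viewed as linear forms on $W$. Its size and dimension are $O(n)$.

*Labels.* Label block $(e,j)$ by the pattern $y_{\sigma^*}$, where $\sigma^*\doteq(a_{I_j},b_{I_j})$. Each label depends on $a$ alone or on $b$ alone.

*The case $r^\top z\le k$.* Take $t_1=1$ and $\zeta=z$, so that $t_2\ge1/2$. Put $\theta^{e,j}_{\sigma^*}=t_e$ and set all other block weights to zero. This point of $W$ separates the sample. Since $U$ is constant, all norms are $n^{O(1)}$, which gives the margin.

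*The case $r^\top z\ge k+1$.* Fix any classifier. Call a block *pure* if $\theta_{\sigma^*}>0$ and $|\theta_\sigma|<\theta_{\sigma^*}/B$ for all $\sigma\ne\sigma^*$.

Consider an impure block. By Lemma 7, for at least a fraction $0.48$ of the $u$, the prediction vector is constant, or $-y_{\sigma^*}$, or $\pm y_\sigma$ with $\sigma\ne\sigma^*$. Each of these has error at least $1/4$. So the error on the block is at least $0.12$.

In a pure block of copy $e$, we have $t_e\ge\theta_{\sigma^*}/2>0$. If moreover $e=1$, then for every $i\in I_j$,

$$|\zeta_i-t_1z_i|\le AM^2\theta_{\sigma^*}/B\le2AM^2t_1/B.$$

Suppose that at least $n/100$ blocks of copy 1 are pure. Then $t_1>0$, and this inequality holds for all but $\kappa n$ indices. By (1), $\|\zeta/t_1-z\|_1\le4nAM^2/B$, so $|r^\top(\zeta/t_1-z)|\le1/4$. It follows that $t_2\le-t_1/4<0$, so no block of copy 2 is pure.

In all cases, at least $0.99n$ of the $2n$ equally sized blocks are impure. The error is at least $0.495\times0.12>1/20$. ∎

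## S.7 Proof of Theorem 2 and Corollary 3

The upper bounds are Lemma 4. For the lower bounds, take $n=\Theta(d)$ as large as the dimension allows, and pad the points with zeros. Alice and Bob run the tester with public coins on the labelling defined by their inputs, and its output decides the game. The sample sizes and margins claimed in the Theorem follow from Lemmas 6 and 8. Put $\varepsilon_0\doteq\kappa/(16M_0)$.

*Case $\varepsilon_0<\varepsilon\le1/20$.* Use Lemma 8. A label costs one bit of communication. By exchanging partial sums, the parties answer a proportion query with $O(\log d)$ bits and an additive query with $O(\log|G|)$ bits. Lemma 5 gives

$$\mathrm{Lab}=\Omega(d),\qquad\mathrm{Prop}=\Omega(d/\log d),\qquad\mathrm{Bit}=\Omega(d).$$

These are the claims in this range of $\varepsilon$.

*Case $\varepsilon\le\varepsilon_0$, aggregate queries.* Use Lemma 6 with $N=1$ and $M=\lfloor\kappa/(16\varepsilon)\rfloor\ge M_0$. The game needs $\Omega(d\log(1/\varepsilon))$ bits.

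An additive query again costs $O(\log|G|)$ bits. For a proportion query, note that each party's input flips only $2n$ labels of the fixed labelling. The number of positives in a bag is therefore a public number plus one integer in $[-2n,2n]$ from each party. So it costs $O(\log d)$ bits, whatever the size of the bag. Both bounds follow.

*Case $\varepsilon\le\varepsilon_0$, label queries.* Use Lemma 6 with $M=M_0$ and $N=\lfloor\varepsilon_0/\varepsilon\rfloor$. The parties draw the $2n$ slots independently and uniformly with public coins, and do not show them to the tester.

Say that a query *probes* a symbol if it falls in one of that symbol's pairs. Say that it *hits* the symbol if this pair also has the correct slot. Both parties know the answer to any query that is not a hit. At the first hit of a symbol, its owner announces the symbol with $O(1)$ bits, and all later queries about it are free.

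Fix $(a,b)$, and suppose the tester makes at most $q$ queries. At most $2q/N$ symbols are probed more than $N/2$ times. Now consider a probe of a symbol that has not been hit and has been probed at most $N/2$ times. Given the history, its slot is uniform among those not yet tried, so the probe hits with probability at most $2/N$. The expected number of symbols hit is thus at most $4q/N$.

Abort if more than $40q/N$ symbols are hit. By Markov's inequality, the protocol errs with probability at most $1/3+1/10<0.45$. It uses $O(q/N)$ bits, so Lemma 5 gives $q=\Omega(nN)=\Omega(d/\varepsilon)$.

*Corollary 3.* A bag of size at most $s$ can be simulated by $s$ label queries, which gives (i). For (ii), scaling up a strict separator sends the $F$-risk to $0$, while every mislabelled point has loss at least $F(0)$. ∎

## S.8 Proof of Theorem 9

For a class of VC dimension $d+1$, the errors on $O(d/\varepsilon^2)$ random examples are uniformly within $\varepsilon$ of the true errors with probability $2/3$ [23]. This gives the upper bound.

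For the lower bound, start from the sample of Lemma 8, which has $m=O(d)$ points, with labelling $y$. Let $\beta\doteq30\varepsilon\le1/4$. Replace each point by many copies, and flip the label of each copy independently with probability $1/2-\beta$. Call the result $\tilde y$. With enough copies, with probability at least $0.99$,

$$\big|\mathrm{opt}(\tilde y)-\big(\tfrac12-\beta+2\beta\,\mathrm{opt}(y)\big)\big|<\varepsilon/2.$$

Between the two cases of the game, the quantity in parentheses differs by more than $\beta/10=3\varepsilon$. So an estimator of $\mathrm{opt}(\tilde y)$ decides the game with error at most $1/3+0.01$.

We simulate its $q$ queries with few looks at $y$. Fix a small constant $\delta>0$, and let $\ell\doteq\lfloor\delta^2/\beta^2\rfloor$. The two possible laws of one noisy label have Kullback-Leibler divergence at most $16\beta^2$ nats. By Pinsker's inequality, the two laws of $\ell$ noisy labels are within $3\delta$ in total variation. They therefore share a common component of mass at least $1-3\delta$.

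For each original point, we can thus generate in advance the labels of the first $\ell$ distinct copies to be queried, looking at $y_i$ with probability at most $3\delta$. If more than $\ell$ copies are queried, we look at $y_i$. The simulation is exact, and the expected number of looks is at most

$$3\delta m+\frac q{\ell+1}\le3\delta m+\frac{q\beta^2}{\delta^2}.$$

Abort at ten times this bound. Each look costs one bit, and the total error is at most $1/3+0.01+0.1<0.45$. Lemma 5 gives $3\delta m+q\beta^2/\delta^2=\Omega(d)$, with an implied constant independent of $\delta$. Taking $\delta$ small enough yields $q=\Omega(d/\varepsilon^2)$. ∎

## S.9 Proof of Theorem 10

Let $\ell\doteq\lfloor\sqrt{\log d/\log(1/\varepsilon)}\rfloor$. We may assume that $\ell$ exceeds a large constant, since otherwise the bound is below 1 for a suitable $C$. Let $T\doteq\ell\lceil C_1/\varepsilon^3\rceil$, for a large constant $C_1$.

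*Patterns.* Choose $T$ vectors in $\mathbb F_2^h$, any $\ell$ of which are linearly independent. A greedy choice succeeds whenever $2^h>\sum_{j<\ell}\binom Tj$, so we can have

$$A\doteq2^h\le2(eT/\ell)^\ell=(1/\varepsilon)^{O(\ell)}=d^{O(1/\ell)}.$$

Evaluating the characters of $\mathbb F_2^h$ at these vectors gives $A$ patterns $y_\sigma\in\{-1,1\}^T$, one of which is constant. Any $\ell$ coordinates of a uniformly chosen pattern are independent fair signs.

The sample consists of $L\doteq\lfloor d/A\rfloor$ lottery blocks on disjoint coordinates, with these patterns, $B=2A$ and $U\ge2A(A+1)/\varepsilon$.

*Two distributions.* Under the first, each block is labelled by an independent, uniformly chosen $y_\sigma$. This labelling is separable: put weight 1 on the chosen $\sigma$ in each block.

Under the second, each block is labelled by an independent uniform $y\in\{-1,1\}^T$. By Lemma 7(i), the accuracy of every classifier on that block is at most

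$$\frac12+\frac\varepsilon2+\max_\sigma\frac{|y_\sigma^\top y|}{2T}.$$

The sub-Gaussian maximal inequality gives

$$\mathbb E\max_\sigma\frac{|y_\sigma^\top y|}T\le\sqrt{\frac{2\ln(2A)}T}\le\frac\varepsilon{100}$$

for $C_1$ large. Average over the blocks and apply Markov's inequality. With probability at least $0.99$, the optimal error is at least $1/2-\varepsilon$.

*Indistinguishability.* Draw $q$ random examples. If no block receives more than $\ell$ of them, their labels have the same law under both distributions. Some block receives more with probability at most $L(q/L)^{\ell+1}$. This is at most $1/100$ when $q\le L^{1-1/(\ell+1)}/10$.

A successful algorithm accepts with probability at least $2/3$ under the first distribution, and at most $1/3+0.01$ under the second. Hence it needs

$$q>\frac{L^{1-1/(\ell+1)}}{10}\ge d\cdot2^{-C\sqrt{\log d\,\log(1/\varepsilon)}}.\qquad∎$$
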